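# THE SMALLEST EXPERIMENT THAT REFUTES A LOW ORDER INTERACTION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bound on interaction order allows measurements on a few combinations of components to support decisions about untested ones. If the bound is wrong, some set of contexts must expose the error. For a degree $h$ model on $d$ components, Helly's theorem provides such a set with about $d^h$ contexts. We determine how much smaller it can be. Suppose that a function is within $1$ of some degree $h$ function on every set of $q$ contexts. For every fixed $h\ge2$, we show that its distance from the degree $h$ class exceeds $1$, in the worst case, by $\sqrt{d^{h-1}/(d+q)}$ up to logarithmic factors. This holds from the smallest informative experiment up to $q=d^h/\mathrm{polylog}\,d$. For $h\ge3$, about $d^{h-1}$ contexts are therefore necessary and sufficient to expose a constant fraction of the error, a factor $d$ fewer than the model has parameters. About $\min\{d^{h-1}\varepsilon^{-2},d^h\}$ contexts are necessary and sufficient to expose it within a factor $1+\varepsilon$. As a consequence, refuting a model that is wrong by $\Delta$, using the best fixed design, takes about $\Delta^{-2}+d^{(h-1)/2}\Delta^{-1}$ noisy observations.

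## 1 INTRODUCTION

A system with $d$ optional skills, tools, or memories has $2^d$ configurations, so its evaluation must rely on structure. Anonymous (2027) assumes that the contrasts governing a calling decision have degree at most $h$ in the background. That work reconstructs an untested contrast from at most $2^{h+1}-1$ other contexts and turns the reconstruction into a finite sample certificate. It also shows that the certificate can fail when the degree assumption is false. This leaves open what evidence can bear on the assumption itself.

An experiment on a family of contexts contradicts the model only to the extent that no degree $h$ function fits that family. Different families may be fitted by different functions. A model could therefore be badly wrong while every experiment of moderate size is nearly consistent with it. This obstacle would remain even for an evaluator who knew the whole system and could choose the most revealing contexts.

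We measure the obstacle by the worst ratio $K_h(d,q)$ between the true error of the model and the largest error visible on $q$ contexts, and we prove

$$K_h(d,q)-1=\widetilde\Theta\left(\sqrt{\frac{d^{h-1}}{d+q}}\right).$$

The contributions are as follows.

- We show that every failure of the model has a nearly optimal witness on $O(d^{h-1}\log^2d)$ contexts. We also bound the loss for all smaller experiments.
- We construct two families of functions which show that these bounds are tight up to logarithmic factors. One hides almost all of its error from experiments well below size $d^{h-1}$. The other determines the rate of convergence above that size.
- We derive the matching sample complexity of refutation by a fixed design. We also show that reconstruction can remain accurate at every target when no degree $h$ function approximates the system.

## 2 Related Work

Anonymous (2027) bounds the error of a reconstruction in terms of the model residual on the measured and target contexts. Work on misspecified linear models takes a uniform residual as given and studies its amplification by a learner (Lattimore et al., 2020). Van Doornmalen et al. (2026) determine the cost of uniformly learning a low degree polynomial when the model is exact. Our question concerns the relation between the residual on an experiment and the uniform residual.

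The closest results concern the smallest experiments. Kalton & Roberts (1983) proved that an approximately modular set function is uniformly close to a modular one, which gives $K_1(d,4)=O(1)$; see also Feige et al. (2017). Brudnyi & Kalton (2000) studied higher order differences on convex bodies. Their estimate for the solid cube implies $K_h(d,2^{h+1})=\widetilde O(d^{h/2-1})$, and their lower bound for that body is logarithmic. At the other end, Helly's theorem gives $K_h(d,q)=1$ once $q$ exceeds the number of parameters. We know of no earlier result on the dependence on $q$ between these ends.

Approximate Carathéodory and Helly theorems replace the dimension by an accuracy parameter (Pisier, 1981; Adiprasito et al., 2020). We repeatedly use the underlying sampling method of Maurey. Sampling alone gives an approximate linear relation. Refutation needs an exact one, because a fitted polynomial may have arbitrarily large coefficients.

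The proofs borrow several further ideas. The coefficient inequality in Lemma 1 is a form of the Sidon inequality on the cube (Defant et al., 2018). Separating homogeneous parts follows Brudnyi & Kalton (2000). Clipping the coefficients of a random frame appears in Lyubarskii & Vershynin (2010). Lemma 3 uses chaining in the manner of Rudelson & Vershynin (2008), and Lemma 4(c) is a simple case of the restricted isometry estimates of Guédon et al. (2017).

## 3 Checks and the Model Residual

A context is a subset of $B=\{1,\dots,d\}$, and a contrast is a function $f:2^B\to\mathbb R$. Let $\mathcal P_h$ be the space of functions

$$P(U)=\sum_{|R|\le h}\theta_R\mathbf 1\{R\subseteq U\}.$$

Throughout, $h\ge2$ is fixed, $d$ is sufficiently large, and constants $C,c$ depend only on $h$. We write $X\lesssim Y$, or $X=\widetilde O(Y)$, for $X\le(\log d)^CY$.

For a family $Q$ of contexts, define

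$$\eta_Q(f)=\min_{P\in\mathcal P_h}\max_{U\in Q}|f(U)-P(U)|,\qquad \eta_q(f)=\max_{|Q|\le q}\eta_Q(f),\qquad \eta(f)=\eta_{2^B}(f).$$

A *check* is a signed measure $\mu$ on contexts such that $\mu(P)=\sum_U\mu(U)P(U)=0$ for all $P\in\mathcal P_h$. Its *size* is the size of its support, and its *mass* is $\sum_U|\mu(U)|$. Nonzero checks have size at least $2^{h+1}$. Every reconstruction formula becomes a check when its terms are moved to one side.

**Proposition 1 (Residuals and reconstruction).** *The residual $\eta_q(f)$ is the maximum of $|\mu(f)|$ over checks of size at most $q$ and mass at most one. In particular, if $P(U_*)=\sum_ia_iP(U_i)$ holds on $\mathcal P_h$ and involves at most $q$ contexts, then*

$$\Big|f(U_*)-\sum_ia_if(U_i)\Big|\le(1+\|a\|_1)\,\eta_q(f).$$

*Moreover, $\eta_q=\eta$ when $q>\dim\mathcal P_h$.*

Let $K_h(d,q)$ be the least $K$ such that $\eta(f)\le K\eta_q(f)$ for all $f$.

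**Theorem 1 (Experiment size and visible error).** *For $2^{h+1}\le q\le d^h/(\log d)^C$,*

$$\sqrt{\frac{d^{h-1}}{d+q}}\ \lesssim\ K_h(d,q)-1\ \lesssim\ \sqrt{\frac{d^{h-1}}{d+q}}.$$

*The upper bound holds for all $q\ge2^{h+1}$.*

For $h\ge3$ there are three regimes, up to logarithmic factors. Enlarging an experiment from $2^{h+1}$ to $d$ contexts gives no improvement in the worst case. Between $d$ and $d^{h-1}$, the visible fraction of the error grows as $\sqrt q$. Beyond that, the hidden fraction decays as $1/\sqrt q$. Thus, for $0<\varepsilon\le1$, the least $q$ with $K_h(d,q)\le1+\varepsilon$ is $\widetilde\Theta(\min\{d^{h-1}\varepsilon^{-2},d^h\})$.

## 4 Exposing the Residual with Few Contexts

### 4.1 A witness can be smaller than the model

**Theorem 2 (Nearly optimal witnesses).** *If $0<\varepsilon\le1$ and $q\ge Cd^{h-1}\varepsilon^{-2}\log^2d$, then $K_h(d,q)\le1+\varepsilon$.*

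The proof samples from an optimal check and repeatedly corrects the resulting error in its moments. The last correction is exact. It needs few contexts because one finite difference can read the sum of about $d$ coefficients at once.

### 4.2 Smaller experiments expose a controlled fraction

**Theorem 3 (Witnesses of every size).** *For all $q\ge2^{h+1}$, $K_h(d,q)\lesssim1+\sqrt{d^{h-1}/(d+q)}$.*

We write $f$ as a sum of approximately multilinear forms. We then compress at most $h-1$ arguments of each form into $r\approx q^{1/(h-1)}$ randomly signed groups. A version of Theorem 2 applies to the compressed forms, and each compressed argument costs a factor of about $\sqrt{d/r}$. Appendix A gives both arguments.

## 5 The Limits of Smaller Experiments

### 5.1 A large error can be almost invisible

**Theorem 4 (Hidden residual).** *For $2^{h+1}\le q\le\lfloor d/h\rfloor^h$, there is a contrast $F$ with*

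$$\eta(F)\ge c\,d^{h/2},\qquad\eta_q(F)\lesssim\sqrt{d(d+q)}.$$

The function is a sum of many random products of $h$ linear forms. Each product is switched off when all its factors are small. There are too many products for one polynomial to fit. The difficulty is to control all checks simultaneously, since a check can be chosen after seeing $F$ and takes about $dq$ bits to describe. We compress checks at every scale and use their exact cancellation to bound the compression error.

### 5.2 The last fraction of the error is expensive

**Theorem 5 (Slow convergence).** *For $2^{h+1}\le q\le d^h/(\log d)^C$, there is a contrast $f$ with values in $\{0,\pm1\}$ such that*

$$\eta(f)=1,\qquad 1-\eta_q(f)\gtrsim\min\Big\{1,\sqrt{d^{h-1}/q}\Big\}.$$

Here $f$ vanishes outside a random set of contexts. We show that every small check must spend a definite part of its mass outside that set.

## 6 Finite Sample Refutation and Reuse

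### 6.1 The statistical cost of refutation

Suppose that an observation at $U$ is $f(U)$ plus independent standard Gaussian noise. A *fixed design* is a list of contexts, with repetitions allowed and one observation for each entry. It *refutes the model at $f$* if some test rejects with probability at least $1-\delta$ under $f$, and at most $\delta$ under every member of $\mathcal P_h$. Both the design and the test may depend on $f$. Let $N^*$ be the least length that suffices for every $f$ with $\eta(f)\ge\Delta$.

**Corollary 1 (Matching refutation complexity).** *Let $0<\Delta\le1$, $0<\delta\le1/4$, and $s=\Delta^{-2}\log(1/\delta)$. Then $N^*=\widetilde\Theta(s)$ for $h=2$, and*

$$N^*=\widetilde\Theta\big(s+\sqrt{d^{h-1}s}\big)\qquad\text{for }h\ge3.$$

A small witness may show only a weak violation, while a large witness needs an observation at each of its contexts. The second term balances these costs.

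### 6.2 Accurate reconstruction under a false model

**Corollary 2 (Reuse without a global fit).** *Let $h\ge3$ and $2^{h+1}\le q\le d^{h-1}$. There is a contrast with $\max|f|=\eta(f)=1$ for which every degree $h$ reconstruction on at most $q$ contexts, with weights $a$, has error*

$$\lesssim(1+\|a\|_1)\sqrt{(d+q)/d^{h-1}}.$$

No degree $h$ function approximates this contrast better than zero does. Yet, for any fixed $\alpha>0$, every reconstruction with bounded amplification on at most $d^{h-1-\alpha}$ contexts has vanishing error.

## 7 Discussion and Conclusion

For $h\ge3$, reliable reconstruction from small experiments is a much weaker property than closeness to a degree $h$ model. The two become equivalent at about $d^{h-1}$ contexts. Below that size, a certificate can rest on the weaker hypothesis that $\eta_q$ is small. The same hypothesis does not justify replacing the system by one fitted polynomial.

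The results concern the existence of witnesses. Finding one can require exhaustive search, since the error may be confined to a single context. The lower bound in Corollary 1 does not cover tests whose validity relies on randomizing the design. We have not optimized the logarithmic factors, and we make no empirical claim about language models.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A Proofs of the Main Results

### A.1 Standard tools

We identify contexts with sign vectors and write $|\cdot|$ for the Euclidean norm. We use the following published results.

**(W) Whitney estimates** (Brudnyi & Kalton, 2000). Let $g$ be continuous on a convex body $\Omega\subset\mathbb R^k$. Suppose $|\Delta_v^{\ell+1}g(z)|\le1$ whenever $z,z+(\ell+1)v\in\Omega$, where $\Delta_vg(z)=g(z+v)-g(z)$. The uniform distance from $g$ to polynomials of degree at most $\ell$ is then at most

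1. a constant depending only on $k$ and $\ell$;
2. $\frac12\log_2k+\frac54$, if $\ell=1$;
3. $C_\ell k^{(\ell-2)/2}\log^2(k+1)$, if $\ell\ge2$ and $\Omega$ is a cube.

**(H) Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $P$ of degree at most $h$ in uniform signs satisfies $\|P\|_2\le e^h\|P\|_1$, and $\mathbb P(|P|>t\|P\|_2)\le\exp(-ct^{2/h})$ for $t\ge C$.

**(G) Gaussian estimates** (Ledoux & Talagrand, 1991).

1. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2L^2}$. The expected maximum of $M$ such functions is therefore at most their largest mean plus $CL\sqrt{\log2M}$.
2. (Dual Sudakov.) If $|x_1|,\dots,|x_m|\le1$, the Euclidean unit ball contains an $\varepsilon$-net for the seminorm $\max_s|\langle v,x_s\rangle|$ of size $\exp(C\varepsilon^{-2}\log2m)$.
3. (Symmetrization.) For independent copies $Y_s$ of a bounded random vector $Y$ and independent standard Gaussians $\gamma_s$, we have $\mathbb E\|m^{-1}\sum_sY_s-\mathbb EY\|\le3m^{-1}\mathbb E\|\sum_s\gamma_sY_s\|$ in any norm.

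**(M) Matrix Chernoff** (Tropp, 2015). Independent random vectors $x_s$ in the unit ball of $\mathbb R^n$ satisfy $\mathbb E\|\sum_sx_sx_s^\top\|\le2\|\sum_s\mathbb Ex_sx_s^\top\|+\log n$.

An *$m$-sample at mass $w$* of a signed measure $\mu$ of mass at most $w$ consists of $m$ independent draws. Each draw selects $x$ with probability $|\mu(x)|/w$ and gives it weight $\operatorname{sign}(\mu(x))\,w/m$. With the remaining probability it contributes nothing. The resulting measure has expectation $\mu$.

### A.2 Proof of Proposition 1

The distance to a subspace of $\ell_\infty(Q)$ is the largest value of an annihilating functional of $\ell_1$ norm at most one. This gives the first claim. A reconstruction defines a check of mass at most $1+\|a\|_1$, which gives the second. For the last, apply Helly's theorem to the convex sets $\{P\in\mathcal P_h:|P(U)-f(U)|\le\eta_q(f)\}$. □

### A.3 Proof of Theorem 2

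The theorem is the case $r=d$, $e=0$ of the following lemma.

**Lemma 1.** *Let $1\le r\le hd$, $0\le e\le d$, and $0<\varepsilon\le1$. On $\{\pm1\}^r\times\{\pm1\}^e$, call the last $e$ variables free. Let $\mathcal P$ be spanned by the monomials of degree at most $h$ that contain at most one free variable. If $g$ is within $1$ of $\mathcal P$ on every set of at most $Cr^{h-1}\varepsilon^{-2}\log^2d$ points, then $g$ is uniformly within $1+\varepsilon$ of $\mathcal P$.*

*Proof.* Put $M=(r+1)^{h-1}$. The *moments* of a measure are its values on the monomials spanning $\mathcal P$.

*Step 1: representing small moments.* Let $P\in\mathcal P$, extended multilinearly to the solid cube. Assign each nonconstant monomial to its last variable $a$. At most $M$ monomials are assigned to $a$. By Cauchy–Schwarz and (H), their absolute coefficients sum to at most $e^h\sqrt M\,\mathbb E_y|\partial_aP(y)|$.

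Fix $y$ and let $v=\operatorname{sign}\nabla P(y)$. The polynomial $(\alpha,\beta)\mapsto P(\alpha y+\beta v)$ has degree at most $h$ and is bounded by $\|P\|_\infty$ on $|\alpha|+|\beta|\le1$. Its $\beta$ derivative at $(1,0)$ equals $\sum_a|\partial_aP(y)|$, so this sum is at most $C\|P\|_\infty$.

Hence the absolute coefficients of $P$ sum to at most $\sigma\|P\|_\infty$, where $\sigma=C\sqrt M\ge1$. By Hahn–Banach, every vector with entries bounded by $u$ is the moment vector of a measure of mass at most $\sigma u$.

*Step 2: sampling and correction.* Subtract a best approximant, so that $\|g\|_\infty$ equals the distance $\eta$ from $g$ to $\mathcal P$. We may assume $\eta>0$. Duality gives a measure $\mu$ of mass one, with zero moments and $\mu(g)=\eta$. Necessarily $g=\eta\operatorname{sign}\mu$ on its support.

Let $t=1/\lceil8/\varepsilon\rceil$ and $m=\lceil C\sigma^2t^{-2}\log d\rceil$. By Hoeffding's inequality and a union bound, every measure of mass at most $w$ has an $m$-sample at mass $w$ with all moment errors at most $wt/\sigma$. Let $\nu_0$ be such a sample of $\mu$ at mass one. Then $\nu_0(g)=\eta$, and the moments of $\nu_0$ are bounded by $t/\sigma$.

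Suppose that $\nu_0+\dots+\nu_{k-1}$ has moments bounded by $t^k/\sigma$. Step 1 gives a measure of mass at most $t^k$ with the opposite moments. Let $\nu_k$ be an $m$-sample of it at mass $t^k$, chosen as above. Then $\nu=\nu_0+\dots+\nu_k$ has moments bounded by $t^{k+1}/\sigma$. Since $1/t$ is an integer, all weights of $\nu$ are integer multiples of $t^k/m$.

*Step 3: exact cancellation.* In set notation write $P(U)=\sum_S\theta_S\mathbf 1\{S\subseteq U\}$, so that $\nu(P)=\sum_Sc_S\theta_S$. Each indicator is an average of monomials in $\mathcal P$. Thus $|c_S|\le t^k$, and $c_S$ is an integer multiple of $t^k/m$. By binary expansion, the functional $\nu$ on $\mathcal P$ is a combination of $O(\log m)$ functionals $\sum_{S\in\mathcal T}\theta_S$, with coefficients bounded by $t^k$.

Each of these functionals has a representing measure of size and mass $O(M)$. Indeed, there are at most $M$ sets $S\subseteq[r]$ with $|S|<h$, and Möbius inversion represents each corresponding $\theta_S$. Group the remaining sets of $\mathcal T$ by $R=S\setminus\{\max S\}$. There are at most $M$ groups, each of the form $\{R\cup\{a\}:a\in A\}$. In each group, either $|R|=h-1$ or all of $A$ is free. In both cases

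$$\sum_{a\in A}\theta_{R\cup\{a\}}=\sum_{V\subseteq R}(-1)^{|R\setminus V|}\big(P(V\cup A)-P(V)\big).$$

We can therefore cancel the moments of $\nu$ exactly with a measure of size $O(M\log m)$ and mass $O(t^kM\log m)$. For some $k=O(\log d)$ this mass is at most $2t/3$. The resulting measure annihilates $\mathcal P$, has size $O(m\log d)$, and differs from $\nu_0$ by mass at most $2t$. The hypothesis gives $(1-2t)\eta\le1+2t$, and hence $\eta\le1+8t\le1+\varepsilon$. □

### A.4 Proof of Theorem 3

Assume $\eta_q(f)\le1$. Subtract a best approximant, so that $\|f\|_\infty=\eta:=\eta(f)$. Let $\tilde f$ be the multilinear extension of $f$ to $[-1,1]^d$.

*Step 1: bounded differences.* Let $z$ and $z+(h+1)v$ lie in the solid cube. Independently for each coordinate $a$, choose a uniform index $i(a)\in[h+1]$ and two random signs with means $z_a$ and $z_a+(h+1)v_a$. For $s\in\{0,1\}^{h+1}$, let $Z_a(s)$ be the first sign if $s_{i(a)}=0$ and the second otherwise. Then $\mathbb Ef(Z(s))=\tilde f(z+\sum_is_iv)$.

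For each realization, the alternating sum over $s$ is a check, since every coordinate depends on at most one bit. Hence $|\Delta_v^{h+1}\tilde f|\le2^{h+1}$. By (W3), $\eta\lesssim d^{h/2-1}$, which proves the theorem for $q\le d$. Assume from now on that $q\ge d$.

*Step 2: polarization.* For $0\le k\le h$, fix a finitely supported signed measure $\pi_k$ on the $\ell_1$ unit ball of $\mathbb R^k$ with the following property. For every polynomial $p$ of degree at most $h$, $k!\int p\,d\pi_k$ is the coefficient of $\lambda_1\cdots\lambda_k$ in $p$. For $k=h$ take

$$\int p\,d\pi_h=\frac{h^h}{h!}\,\mathbb E_{\epsilon\in\{\pm1\}^h}\big[\epsilon_1\cdots\epsilon_h\,p(\epsilon/h)\big].$$

Define $\Phi_k(z^1,\dots,z^k)=\int\tilde f(\sum_i\lambda_iz^i)\,d\pi_k(\lambda)$.

Take any $w^1,\dots,w^{h+1}$ in the solid cube. By (W1), the function $\alpha\mapsto\tilde f(\sum_l\alpha_lw^l)$ on the $\ell_1$ unit ball is within $O(1)$ of a polynomial $p$ of degree at most $h$. If $z^i=\sum_l\alpha^i_lw^l$ with $\|\alpha^i\|_1\le1$, then $\Phi_k(z^1,\dots,z^k)$ is within $O(1)$ of the multilinear form $D^kp(0)[\alpha^1,\dots,\alpha^k]/k!$. It follows that, for $|a_i|\le1$,

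$$f(x)=\sum_{k=0}^h\Phi_k(x,\dots,x)+O(1),\qquad\Phi_k(a_1x,\dots,a_kx)=a_1\cdots a_k\,\Phi_k(x,\dots,x)+O(1).\tag{1}$$

It also follows that $\Phi_k$ has second differences $O(1)$ in each argument. By (W2), it is within $O(\log d)$ of an affine function of any one argument when the others are fixed. Thus, for independent random vectors $Z^i$ in the cube,

$$\mathbb E\Phi_k(Z^1,\dots,Z^k)=\Phi_k(\mathbb EZ^1,\dots,\mathbb EZ^k)+O(\log d).\tag{2}$$

*Step 3: compressed forms.* Choose the largest $r\le d$ with $Cr^{h-1}\log^2d\le q$, for a sufficiently large $C$. Partition $B$ into $r$ groups of size at most $b=\lceil d/r\rceil$. For $y\in\{\pm1\}^d$ and $s\in\mathbb R^r$, let $y\star s$ have coordinate $y_as_G$ when $a$ lies in group $G$.

Let $\kappa=\min\{k,h-1\}$ and fix $y=(y^1,\dots,y^\kappa)$. We claim that there is a multilinear polynomial $p_y$ of degree at most $h$ such that, on sign vectors,

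$$\Phi_k(y^1\star s^1,\dots,y^\kappa\star s^\kappa,x)=p_y(s^1,\dots,s^\kappa,x)+O(1).\tag{3}$$

Here and below, the final argument $x$ is present only when $k=h$.

For sign vectors $z^i$ we have $\tilde f(\sum_i\lambda_iz^i)=\mathbb Ef(Z)$, where independently $Z_a=\operatorname{sign}(\lambda_i)z^i_a$ with probability $|\lambda_i|$, and $Z_a$ is a uniform sign otherwise.

Suppose $k<h$, and fix these random choices. Each coordinate of $Z$ is then a constant or a signed coordinate of $(s^1,\dots,s^k)$. Such a substitution does not increase degree. Lemma 1, with $kr$ variables, none free, and $\varepsilon=1$, shows that $f(Z)$ is within $2$ of a polynomial of degree at most $h$. Averaging and integrating proves (3).

For $k=h$, the form $\Phi_h$ is $h^h/h!$ times the average, over colorings $\chi:B\to[h]$, of

$$\Psi_\chi f=\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_h\,f\big((\epsilon_{\chi(a)}z_a^{\chi(a)})_{a\in B}\big)\Big].$$

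If $P\in\mathcal P_h$, then $\Psi_\chi P$ retains only the monomials with exactly one variable of each color. It is therefore linear in every $z^i$. Any $q/2^h$ values of $\Psi_\chi f$ involve at most $q$ contexts, so they are within $1$ of the values of some $\Psi_\chi P$. Lemma 1 applies with the coordinates of $x$ as free variables. Averaging over $\chi$ proves (3).

*Step 4: undoing the compression.* Fix a sign vector $x$. Put $\beta=\sqrt b\log d$ and

$$u(y^i,x)_G=\beta^{-1}\sum_{a\in G}y^i_ax_a.$$

For uniform $y^i$ we have $\mathbb E[y^i\star u(y^i,x)]=x/\beta$. Always $\|u\|_\infty\le d$, and by Hoeffding's inequality $\|u\|_\infty\le1$ except with probability $d^{-\omega(1)}$. Let $\bar u=u$ when $\|u\|_\infty\le1$, and $\bar u=0$ otherwise.

Independently for each $i\le\kappa$, draw $y^i$ and then a vector $s^i$ of independent signs with mean $\bar u(y^i,x)$. The vector $Z^i=y^i\star s^i$ has mean within $d^{-\omega(1)}$ of $x/\beta$. By (3),

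$$\mathbb E[\Phi_k(Z^1,\dots,Z^\kappa,x)\mid y]=p_y\big(\bar u(y^1,x),\dots,\bar u(y^\kappa,x),x\big)+O(1).$$

The function $\Phi_k$ is $O(\eta)$-Lipschitz in $\ell_1$. The polynomial $p_y$ is $O(\eta+1)$ on sign vectors, so it is at most $d^{O(1)}(\eta+1)$ on arguments bounded by $d$. Consequently (1) and (2) give

$$\Phi_k(x,\dots,x)=\beta^\kappa\,\mathbb E_y\,p_y\big(u(y^1,x),\dots,u(y^\kappa,x),x\big)+O(\beta^\kappa\log d)+o(\eta+1),$$

uniformly in $x$. Since $u$ is linear in $x$, the expectation is a polynomial of degree at most $h$ in $x$. Summing over $k$ gives $\eta\le C\beta^{h-1}\log d+o(\eta)$. Therefore $\eta\lesssim(d/r)^{(h-1)/2}\lesssim1+\sqrt{d^{h-1}/q}$. □

### A.5 Proof of Theorem 4

Put $n=\lfloor d/h\rfloor$, $N=n^{h+1}$, and $T=\log n$. Use the first $hn$ coordinates of a context to form $x=(x^1,\dots,x^h)$ with $x^i\in\{\pm n^{-1/2}\}^n$. Let $\xi(x)=x^1\otimes\dots\otimes x^h$. Every check satisfies $\mu(\xi)=0$. We work on the larger domain $\mathbb B^h$, where $\mathbb B$ is the unit ball of $\mathbb R^n$.

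For $i\le h$ and $j\le N$, draw standard Gaussian vectors $g_j^i\in\mathbb R^n$ and uniform signs $\theta_j$, all independently. Let $[t]$ denote $t$ clipped to $[-T,T]$. With $t_j^i=\langle g_j^i,x^i\rangle$, define

$$F(x)=\sum_{j=1}^N\theta_j\Big(\prod_{i=1}^ht_j^i-\prod_{i=1}^h[t_j^i]\Big).$$

We show that both claimed bounds hold with probability $1-o(1)$.

*Step 1: the global residual.* Let $x_j$ have components $\operatorname{sign}(g_j^i)/\sqrt n$. With probability $1-o(1)$, at every $x_j$ we have $\sqrt n/2\le t_j^i\le\sqrt n$, and $|t_l^i|\le T$ for all $l\ne j$. Then $F(x_j)=\theta_jw_j$, where $cn^{h/2}\le w_j\le n^{h/2}$ and $w_j$ does not depend on the signs.

The evaluations of $\mathcal P_h$ at these contexts form a subspace of $\mathbb R^N$ of dimension $O(n^h)=o(N)$. Averaged over the signs, the projection of $(\theta_jw_j)_j$ onto this subspace has squared norm $o(Nn^h)$. The vector itself has squared norm at least $c^2Nn^h$. By Markov's inequality, $\eta(F)\ge cn^{h/2}/2$ with probability $1-o(1)$.

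*Step 2: small displacements remove the clipping.*

**Lemma 2.** *Fix $i$ and write $g_j=g^i_j$. With probability $1-o(1)$, all $|g_j|\le n$ and the following holds for all $1\le r\le n$ and $1\le k\le2n^h$. For any $k$ points of $\mathbb B$ spanning dimension at most $r$, there are $v_1,\dots,v_N$ such that $|\langle g_j-v_j,x\rangle|\le T/2$ for all $j$ and all these points $x$, and*

$$\sum_j|v_j|^2\lesssim r(n+k).$$

*Proof.* The bound on $|g_j|$ follows from (G1). Write the $k\times n$ matrix of points as $YZ$, where $Z$ has $r$ orthonormal rows and the rows of $Y$ have norm at most one. Round the entries of $Y$ and $Z$ to multiples of $n^{-4}$. Each point moves by at most $3n^{-3}$, and there are $\exp(O(r(n+k)\log n))$ rounded configurations.

Fix one. Let $\mathcal C$ be the convex set of vectors whose inner products with its points are at most $T/4$ in absolute value. With probability at least $1-2Nke^{-T^2/128}>1/2$, every $g_j$ lies in $\mathcal C$. The 1-Lipschitz function $(\sum_j\operatorname{dist}(g_j,\mathcal C)^2)^{1/2}$ therefore has median zero. By (G1) and a union bound, its square is $O(r(n+k)\log n)$ simultaneously for all configurations, $r$, and $k$.

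Let $g_j-v_j$ be the projection of $g_j$ onto $\mathcal C$. It has norm at most $n$, because $0\in\mathcal C$. Undoing the rounding changes its inner products by at most $3n^{-2}$. □

The case $k=r=1$ gives $\sum_j|t_j^i-[t_j^i]|\le\sum_j(|t^i_j|-T/2)_+^2\lesssim n$ throughout $\mathbb B$. Define

$$F_i(x)=\sum_j\theta_jt_j^i\Big(\prod_{l\ne i}t_j^l-\prod_{l\ne i}[t_j^l]\Big).$$

This function is linear in $x^i$, and

$$|F-F_i|\le T^{h-1}\sum_j|t_j^i-[t_j^i]|\lesssim n.\tag{4}$$

*Step 3: reduction to controlled covariances.* Let $\mu$ be a check of size at most $q$ and mass at most one. The matrix $\sum_x|\mu(x)|x^i(x^i)^\top$ has trace at most one, so its $l$th largest eigenvalue is at most $1/l$. For each power of two $r\le n$, let $\Pi_r^i$ project onto its eigenvectors with indices in $[r,2r)$. Applying (4) in each argument in turn gives

$$F(x)=\sum_{r_1,\dots,r_h}F(\Pi^1_{r_1}x^1,\dots,\Pi^h_{r_h}x^h)+\widetilde O(n).\tag{5}$$

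The sum has $O(\log^hn)$ terms.

Fix $(r_1,\dots,r_h)$. By symmetry, assume that $r=r_h$ is the largest entry. Let $\mathcal M$ be the class of signed measures on $\mathbb B^h$ of size at most $q$ and mass at most one such that

- $\mu(\xi)=0$;
- for each $i$, the $i$th components of the support span dimension at most $r_i$;
- for each $i$, $\sum_x|\mu(x)|x^i(x^i)^\top\preceq I/r_i$.

The image of any of our checks under the corresponding projections lies in $\mathcal M$. By (4) and (5), it suffices to prove

$$\sup_{\mu\in\mathcal M}|\mu(F_h)|\lesssim\sqrt{n(n+q)}.\tag{6}$$

Condition on the signs and on the vectors $g_j^i$ with $i<h$, assuming that these satisfy Lemma 2. For $\mu\in\mathcal M$,

$$\mu(F_h)=-\sum_j\langle\theta_jg_j^h,V_j(\mu)\rangle,\qquad V_j(\mu)=\mu\Big(x^h\prod_{i<h}[t_j^i]\Big).\tag{7}$$

This is a standard Gaussian process indexed by the vectors $V(\mu)=(V_j(\mu))_j\in\mathbb R^{Nn}$. We bound the covering numbers of this index set.

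*Step 4: compressing a measure.* For $v=(v^1,\dots,v^{h-1})$, put

$$G_{j,v}(x)=\prod_{i<h}[\langle g_j^i,x^i\rangle]-\prod_{i<h}[\langle g_j^i-v^i,x^i\rangle].$$

Then $G_{j,0}=0$ and

$$|G_{j,v}(x)-G_{j,w}(x)|\le T^{h-2}\sum_{i<h}|\langle v^i-w^i,x^i\rangle|.\tag{8}$$

Let $\rho$ range over the powers of two in $[1/N,N]$, and let $D_\rho=\{v:|v^i|\le\rho\sqrt{r_i}\text{ for all }i<h\}$.

**Lemma 3.** *For each integer $m\in[r,2N]$ there is a family of $\exp(\widetilde O(nm))$ measures, called sketches, with the following property. Every $\mu\in\mathcal M$ has a sketch $\nu$ such that*

$$|(\mu-\nu)(G_{j,v}\,x^h)|\lesssim\rho/\sqrt m\qquad\text{for all }j,\ \rho,\text{ and }v\in D_\rho.$$

*Proof.* Take an $m$-sample of $\mu$ at mass one, with points $x_1,\dots,x_m$. Record an empty draw as the origin. By (G3), a sample with the required accuracy exists if

$$\mathbb E\sup_{j,\rho,\,v\in D_\rho}\rho^{-1}\Big|\sum_s\gamma_sG_{j,v}(x_s)x_s^h\Big|\lesssim\sqrt m.\tag{9}$$

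Let $\Lambda=\max_i(r_i/m)\|\sum_sx_s^i(x_s^i)^\top\|$. Since $m\ge r\ge r_i$, (M) gives $\mathbb E\Lambda\lesssim1$.

Condition on the sample, and equip $D_\rho$ with the seminorm $\max_{i<h,\,s}|\langle v^i,x_s^i\rangle|$. By (G2) and $r_i\le r$, it contains a net of radius $2^{-k}\rho\sqrt r$ and size $\exp(\widetilde O(4^k))$. For $k=0$ use the net $\{0\}$.

Let $v,w$ be the approximations of one point at levels $k$ and $k-1$, and put $\delta_s=G_{j,v}(x_s)-G_{j,w}(x_s)$. By (8),

$$\sum_s\delta_s^2\lesssim\rho^2\Lambda m,\qquad\max_s|\delta_s|\lesssim2^{-k}\rho\sqrt r.$$

The matrix with columns $x^h_s$ has operator norm at most $\sqrt{\Lambda m/r}$. Hence the function $\gamma\mapsto\rho^{-1}|\sum_s\gamma_s\delta_sx_s^h|$ has mean $\lesssim\sqrt{\Lambda m}$ and Lipschitz constant $\lesssim2^{-k}\sqrt{\Lambda m}$. There are $\exp(\widetilde O(4^k))$ choices of $(j,\rho,v,w)$ at level $k$. By (G1), the expected maximum over them is $\lesssim\sqrt{\Lambda m}$.

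Stop at the first $k$ with $2^k\ge m\sqrt r$, which leaves $O(\log n)$ levels. By (8), the remainder is $\lesssim m^{-1}\sum_s|\gamma_s|$. Summing over levels and averaging over the sample proves (9).

Finally, round the coordinates of the sample toward zero to multiples of $N^{-C}$. The maps $x\mapsto G_{j,v}(x)x^h$ are $N^{O(1)}$-Lipschitz, and $\rho/\sqrt m\ge N^{-2}$, so the accuracy is preserved. There are $\exp(\widetilde O(nm))$ rounded signed samples. □

*Step 5: using exact cancellation.* Take $\mu,\mu'\in\mathcal M$. For each $i<h$, apply Lemma 2 to the $i$th components of both supports. These are at most $2q$ points spanning dimension at most $\min\{2r_i,n\}$. We obtain displacements $v_j=(v_j^i)_{i<h}$ with $\sum_j|v_j^i|^2/r_i\lesssim n+q$. Let $\rho_j$ be the least admissible radius with $v_j\in D_{\rho_j}$. Then $\sum_j\rho_j^2\lesssim n+q$.

On both supports, the second product in $G_{j,v_j}$ is unclipped. After multiplication by $x^h$ it is therefore a linear function of $\xi(x)$, which both measures annihilate. Thus

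$$V_j(\mu)=\mu(G_{j,v_j}x^h),\qquad V_j(\mu')=\mu'(G_{j,v_j}x^h).$$

Cauchy–Schwarz, (8), and the covariance bounds give $|V_j(\mu)|\lesssim\rho_j/\sqrt r$. If $\mu$ and $\mu'$ share a sketch at level $m$, Lemma 3 gives $|V_j(\mu)-V_j(\mu')|\lesssim\rho_j/\sqrt m$. Summing squares yields, respectively,

$$|V(\mu)|\lesssim\sqrt{(n+q)/r},\qquad|V(\mu)-V(\mu')|\lesssim\sqrt{(n+q)/m}.$$

Choosing one measure for each sketch in use gives a net of $V(\mathcal M)$ with radius $\widetilde O(\sqrt{(n+q)/m})$ and size $\exp(\widetilde O(nm))$. Chain from the origin through $m=r,2r,4r,\dots$, stopping when $m\ge N$. By (G1), each level contributes

$$\widetilde O\big(\sqrt{(n+q)/m}\cdot\sqrt{nm}\big)=\widetilde O\big(\sqrt{n(n+q)}\big)$$

to the expected supremum of (7). The remainder obeys the same bound, since the Gaussian vector has expected norm at most $\sqrt{Nn}$. There are $O(\log n)$ levels, so (6) holds in conditional expectation.

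By Markov's inequality, (6) holds with one further factor $\log^{h+1}n$, except with conditional probability $\log^{-h-1}n$. A union bound over the $O(\log^hn)$ tuples and the $h$ events of Lemma 2 completes the proof. □

### A.6 Proof of Theorem 5

Keep $n$, $N$, and $\xi$ from A.5. Put $\tau=n^{-h/2}\log^hn$, so that $\tau\sqrt q\le1$. Draw $N$ independent uniform contexts $x_j$, called *centers*, and write $\xi_j=\xi(x_j)$. These tensors are unit vectors. Call $j$ *exceptional* for a tensor $W$ if $|\langle\xi_j,W\rangle|>\tau|W|$. Let $H$ be the Gram matrix of the $\xi_j$ with its diagonal set to zero.

**Lemma 4.** *With probability $1-o(1)$, the centers are distinct and the following hold.*

*(a) Let $k\ge1$, and let $I$ be a set of at most $k$ indices. Let $W$ be a combination of the $\xi_j$ with $j\in I$ and at most $k/n$ further context tensors $\xi(x)$, with coefficients in $[-1,1]\cap N^{-2}\mathbb Z$. Then fewer than $k/10$ indices outside $I$ are exceptional for $W$.*

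*(b) For every context $x$, the sum of $|\langle\xi_j,\xi(x)\rangle|$ over the indices exceptional for $\xi(x)$ is $\lesssim1$.*

*(c) For unit vectors $a,b$ with at most $q$ nonzero entries each, $|a^\top Hb|\lesssim\tau\sqrt q$.*

*Proof.* Distinctness follows from a union bound.

For (a), fix $I$, the further contexts, and the coefficients. There are $\exp(O(k\log n))$ choices. Condition on the centers in $I$. For $j\notin I$, the variables $\langle\xi_j,W\rangle$ are independent degree $h$ polynomials with $L_2$ norm $n^{-h/2}|W|$. By (H), the probability of at least $k/10$ exceptions is at most $(Ne^{-c\log^2n})^{\lceil k/10\rceil}$. Sum over all choices and all $k$.

For (b), part (a) with $k=n$ and $I=\varnothing$ gives fewer than $n$ exceptions. For fixed $x$, the variables $\sqrt n\langle x_j^i,x^i\rangle$ are independent and uniformly subgaussian. An exponential moment bound for their squares, together with a union bound over $x$ and all sets $S$ of $n$ indices, gives $\sum_{j\in S}\langle x_j^i,x^i\rangle^2=O(\log n)$. Apply Cauchy–Schwarz to two factors of $\langle\xi_j,\xi(x)\rangle$ and bound the others by one.

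For (c), let $\zeta$ be the maximum in question. For $s\le s'\le q$, let $e(s,s')$ be the maximum of $|a^\top Hb|$ over $\{0,\pm1\}$ vectors with disjoint supports of sizes at most $s$ and $s'$. Apply (a) to $\sum_ja_j\xi_j$, whose norm is at most $\sqrt{(1+\zeta)s}$. Separating the exceptional indices of $b$ gives

$$e(s,s')\le\tau s'\sqrt{(1+\zeta)s}+e(\lfloor s/10\rfloor,s).$$

Iterating gives $e(s,s')\le C\tau\sqrt{(1+\zeta)q}\,\sqrt{ss'}$.

In a vector of norm at most one, the entries ranked in $[s,2s)$ by magnitude are bounded by $s^{-1/2}$. Dyadic decomposition and convexity therefore give $|a^\top Hb|\lesssim\tau\sqrt{(1+\zeta)q}$ for disjointly supported $q$-sparse vectors of norm at most one. Since $H$ has zero diagonal, $a^\top Hb=4\,\mathbb E[a_I^\top Hb_{I^c}]$ for a uniformly random set $I$. Thus $\zeta\lesssim\tau\sqrt{(1+\zeta)q}$, which implies (c). □

Fix such centers. Since $N>\dim\mathcal P_h$, they support a nonzero check. Let $f$ be its sign, equal to zero off its support. Then $\eta(f)=1$.

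Let $\mu$ be any check of size at most $q$ and mass one, and let $\gamma$ be its mass outside the centers. Since $|\mu(f)|\le1-\gamma$, it suffices to bound $\gamma$ from below. We may assume $\gamma\le1/2$.

Order the weights of $\mu$ on the centers so that $|a_1|\ge|a_2|\ge\cdots$. Their absolute sum is at least $1/2$, so some $p\le q$ satisfies $p|a_p|\gtrsim1$. Put

$$I=\{j:j\le p/2\},\qquad J=\{j:p/2<j\le p\}.$$

Let $a'$ be $a$ with the entries in $I$ set to zero. Then $|a'|^2\le\|a'\|_\infty\le2/p$.

Let $\nu$ be minus the part of $\mu$ outside the centers, so that $\sum_ja_j\xi_j=\nu(\xi)$. Put $m=\lfloor p/n\rfloor$. Let $\nu'$ be an $m$-sample of $\nu$ at mass $\gamma$, with $\nu'=0$ if $m=0$ or $\gamma=0$. Set $E=(\nu-\nu')(\xi)$. A variance bound, or the triangle inequality when $m=0$, gives $\mathbb E|E|\le\gamma\sqrt{2n/p}$.

Split each function $x\mapsto\langle\xi_j,\xi(x)\rangle$ according to whether its magnitude exceeds $\tau$. Apply the same variance bound to the small part and Lemma 4(b) to the large part. By Markov's inequality, some sample satisfies both

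$$|E|\lesssim\gamma\sqrt{n/p},\qquad\sum_{j\in J}|\langle\xi_j,E\rangle|\lesssim\gamma(1+\tau\sqrt{np}).\tag{10}$$

Define

$$W=\nu'(\xi)-\sum_{j\in I}a_j\xi_j=\sum_ja'_j\xi_j-E.$$

By Lemma 4(c) and (10), $|W|\lesssim(1+\gamma\sqrt n)/\sqrt p$. Rounding the coefficients in the first expression to multiples of $N^{-2}$ moves $W$ by at most $2p/N^2$. Lemma 4(a), with $k=p$, therefore gives at least $2p/5$ indices $j\in J$ with $|\langle\xi_j,W\rangle|\le\tau|W|+4p/N^2$. For each of them,

$$a_j=\langle\xi_j,W\rangle+\langle\xi_j,E\rangle-(Ha')_j.$$

Lemma 4(c) gives $\sum_{j\in J}|(Ha')_j|\lesssim\tau\sqrt q$. Summing absolute values over the selected indices and using (10), we obtain

$$1\lesssim p|a_p|\lesssim\tau\sqrt q+n^{-2}+\gamma(1+\tau\sqrt{nq}).$$

When $q\le d^h/(\log d)^C$ with $C$ large, the first two terms can be absorbed. Hence $\gamma\gtrsim\min\{1,\sqrt{d^{h-1}/q}\}$. □

### A.7 Proof of Theorem 1

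Write $u=\sqrt{d^{h-1}/(d+q)}$ and $K=K_h(d,q)$.

If $q\ge Cd^{h-1}\log^2d$, Theorem 2 gives $K-1\lesssim u$. Otherwise $u\gtrsim1$, and Theorem 3 gives the same bound.

For the lower bound, Theorem 4 gives $K\ge u/(\log d)^C$. If the right side is at least two, then $K-1\ge K/2\gtrsim u$. Otherwise $u\lesssim1$, and Theorem 5 gives $K-1\gtrsim\min\{1,u\}\gtrsim u$. □

### A.8 Proofs of Corollaries 1 and 2

For the upper bound in Corollary 1, write $K=K_h(d,q)$. Choose a check of size at most $q$ and mass one with $\mu(f)\ge\Delta/K$. Observe each context $U$ in its support $\lceil8K^2s|\mu(U)|\rceil$ times, and apply $\mu$ to the sample means. This statistic is Gaussian, has variance at most $1/(8K^2s)$, and has mean zero under the model. The threshold $\Delta/(2K)$ makes both error probabilities at most $\delta$. By Theorem 3,

$$N^*\le q+8K^2s\lesssim q+s+\frac{d^{h-1}s}{d+q}.$$

Take $q=8$ if $h=2$, and $q=\lceil\sqrt{d^{h-1}s}\,\rceil$ otherwise.

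For the lower bound, let $q=\max\{N^*,2^{h+1}\}$. Choose $f$ with $\eta(f)=\Delta$ and $\eta_q(f)=\Delta/K$. On any design of length $N^*$, some member of $\mathcal P_h$ is within $\Delta/K$ of $f$. The two observation laws then have KL divergence at most $N^*\Delta^2/(2K^2)$. Data processing requires this to be at least $\mathrm{kl}(1-\delta,\delta)\ge c\log(1/\delta)$. Using $K\ge1$ and Theorem 4,

$$N^*\ge cK^2s\gtrsim s+\frac{d^{h-1}s}{d+N^*}.$$

This settles $h=2$. Let $h\ge3$. If $N^*\ge d$, the inequality gives $N^*\gtrsim\sqrt{d^{h-1}s}$. Otherwise it gives $N^*\gtrsim d^{h-2}s\ge\sqrt{d^{h-1}s}$, because $s\ge1$.

For Corollary 2, subtract a best degree $h$ approximant from the function $F$ of Theorem 4, divide by $\eta(F)$, and apply Proposition 1. □
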